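# Design effects and the distance between a stratified two-stage sample and an iid sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of density estimation was written for independent and identically distributed (iid) observations, and has been carried over to survey data one estimator at a time. We bound the error of the iid theory for all symmetric statistics at once, using the generalized design effects $d_j$. For every stratified sample of independent observations, the chi-squared divergence between the pooled sample and an iid sample from the average distribution satisfies
$$\tfrac12\sum_j(d_j-1)^2\le\chi^2\le\prod_j\{1-(d_j-1)^2\}^{-C}-1,$$
with $C$ universal. This replaces the first powers in the known upper bound by squares, and matches the known worst-case lower bound up to the value of $C$. We then treat two-stage samples that are conditionally iid within primary sampling units (psu's) of arbitrary size, with square integrable relative densities. The total variation distance is bounded, up to a universal constant, by the Hilbert–Schmidt norms of the stratification and clustering parts of the design effect, plus a term for dominant psu's. When no psu dominates, within-psu correlations stay away from one, the stratification part is bounded and the pair densities obey a weak bound, the pooled sample is contiguous to an iid sample if and only if $\sum_j(d_j-1)^2$ is bounded. The main tool is a reverse van der Waerden inequality for permanents.

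*MSC:* primary 62D05; secondary 62G07; 62G20; 15A15

*Keywords:* Contiguity; Generalized design effects; Nonparametric density estimation; Permanents; Superpopulation models

## 1. Introduction

The kernel estimator of Rosenblatt (1956) and Parzen (1962),
$$\hat f(x;b)=(qb)^{-1}\sum_{u=1}^qK[(x-Y_u)/b],\tag{1}$$
comes with a large body of theory on rates, bandwidth selection and inference. Most of it supposes that $Y_1,\dots,Y_q$ are iid. A survey sample is not of this kind. Its strata have different distributions, and units from one primary sampling unit (psu) resemble each other.

Bellhouse and Stafford (1999) and Buskirk and Lohr (2005) studied a weighted estimator that reduces to (1) for self-weighting designs. Buskirk and Lohr used a superpopulation model that specifies a marginal density in each stratum and a joint density for two units in a psu. They proved consistency and asymptotic normality. They also found that clustering leaves the leading variance term unchanged when psu sizes are bounded and pair densities are smooth.

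Each further procedure calls for a fresh argument, however, and the psu's of national surveys are often large. Behind such results lies a question that refers to no particular estimator. How far is a survey sample from an iid sample, and can the distance be read from the marginal and pair densities?

The estimator (1) ignores stratum and psu labels. We therefore compare the law $P$ of the observations listed in random order with the law $P_0$ of an iid sample from their average distribution. The marginal and pair densities determine the generalized design effects $d_j$ of Rao and Scott (1981), which describe the variances of linear statistics. We show that, under conditions given below, the same second-order information controls all symmetric statistics. The relevant quantity is $\sum_j(d_j-1)^2$. The constants in our finite-sample bounds do not depend on the number of strata, the psu sizes, the distributions or the sample space.

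For stratified samples of categorical data, the problem is one of binomial or multinomial approximation; see Ehm (1991), Loh (1992) and Roos (2010). The closest general result is due to Han and Niles-Weed (2024), who call $P$ a permutation mixture. In our notation, with $\lambda_j=1-d_j$, they proved
$$1+\chi^2(P\|P_0)\le\prod_j(1-\lambda_j)^{-1}.\tag{2}$$
Liang and Han (2025, Theorem 1.5) showed that the supremum of $1+\chi^2$ over all stratified samples from a family of distributions is at least the supremum of $\prod_j(1-\lambda_j^2)^{-1/2}$. The same determinant appears in McCullagh's (2014) approximation to the permanent.

On the logarithmic scale these bounds behave like $\sum\lambda_j$ and $\sum\lambda_j^2$, and their ratio is unbounded when there are many strata. We close this gap up to a universal constant. We start from the complex normal representation used by Han and Niles-Weed and apply Talagrand's (1996) transportation inequality to it. Transportation methods were used for mean-field approximation in other problems by Eldan (2018).

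For dependent data, Bai and Hsing (2005) and Jiao et al. (2025) obtained square-summability criteria for detecting dependence in iid pairs whose pairing has been lost. Shimizu (2024) studied kernel estimators with growing cluster sizes. Our two-stage results allow psu's of any size, each with its own law, and concern the whole pooled sample.

Section 2 defines the model and its design effects. Section 3 gives the bounds and the criteria for contiguity. Section 4 applies them to density estimation, and Section 5 discusses their scope. All proofs are in the appendix.

## 2. The pooled sample and its design effects

Observations take values in a standard Borel space, and densities refer to a $\sigma$-finite measure on it. The sample contains $n$ psu's from all strata together. Psu $i$ contributes $m_i$ observations, and $q=\sum_im_i\ge2$.

Let $F_1,\dots,F_n$ be independent random probability densities. Given these, the observations are independent, and those in psu $i$ have density $F_i$. The law of $F_i$ may depend on $i$ in any way, which accounts for the strata. When $m_i=1$ we replace $F_i$ by its mean, as this does not change the law of the data. Put
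$$f_i(x)=EF_i(x),\qquad g_i(x,y)=E[F_i(x)F_i(y)],\qquad f=q^{-1}\sum_im_if_i .$$
Throughout we assume that $\int g_i(x,x)/f(x)\,dx<\infty$ for every $i$, with no uniform bound.

This is the conditionally iid form of the cluster model of Buskirk and Lohr (2005). It describes the data given the selected units under any noninformative design without replacement. Under proportional allocation, $f$ is the superpopulation density.

We call the sample *stratified* if all $m_i=1$. The integrability assumption is then automatic, so a stratified sample is an arbitrary finite collection of independent observations.

Let $P$ be the law of the $q$ observations after a uniformly random permutation, and $P_0$ the law of $q$ iid observations with density $f$. Define
$$d_{\rm TV}=\sup_E|P(E)-P_0(E)|,\qquad \chi^2=\int(dP/dP_0-1)^2\,dP_0 .$$

Let $H$ be the Hilbert space of real functions $e$ with $\int ef=0$ and $\|e\|^2=\int e^2f<\infty$. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Inequalities between operators refer to the positive semidefinite order. Set
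$$\varphi_i=F_i/f-1,\qquad\bar\varphi_i=f_i/f-1,\qquad \xi_i=m_iq^{-1/2}(\varphi_i-\bar\varphi_i),$$
and define the stratification and clustering operators
$$A=q^{-1}\sum_im_i\,\bar\varphi_i\otimes\bar\varphi_i,\qquad \Gamma=\sum_i(1-m_i^{-1})\,E\,\xi_i\otimes\xi_i .$$
Both depend only on the marginal and pair densities. In particular, $\Gamma$ has kernel
$$\frac1q\sum_im_i(m_i-1)\frac{g_i(x,y)-f_i(x)f_i(y)}{f(x)f(y)} .$$

Conditioning on the $F_i$ shows that, for $e\in H$,
$$\operatorname{Var}\Big[q^{-1/2}\sum_ue(Y_u)\Big]=\langle e,De\rangle,\qquad D=I-A+\Gamma .\tag{3}$$
The corresponding iid variance is $\|e\|^2$, so the eigenvalues $d_j$ of $D$ are the generalized design effects. We write
$$\Delta^2=\sum_j(d_j-1)^2=\|\Gamma-A\|_2^2 .$$

Two more quantities are needed. Let $\hat A=q^{-1}\sum_im_i\varphi_i\otimes\varphi_i$ and $\rho=\|E\hat A\|$. This is the largest share of the variance of a function of $Y$ that lies between psu's, counting differences among strata, and $\|A\|\le\rho\le1$. Also let
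$$\tau(\varepsilon)=\sum_i\Pr(\|\xi_i\|>\varepsilon).$$
This is the expected number of psu's whose random effect moves some sample mean by more than $\varepsilon$ iid standard errors.

The letter $C$ denotes a positive constant that may change between occurrences. It is universal unless stated otherwise.

## 3. Finite-sample and asymptotic properties

### 3.1. Bounds for stratified sampling

In a stratified sample $\Gamma=0$, and $\lambda_j=1-d_j$ lies in $[0,1]$.

**Theorem 1.** (i) *For every stratified sample,*
$$\tfrac12\Delta^2\le\chi^2\le\prod_j(1-\lambda_j^2)^{-C}-1,\tag{4}$$
*where the right side is infinite if some $\lambda_j=1$.*

(ii) *Consider a sequence of stratified samples with $q\to\infty$, $\max_i\|\varphi_i\|^2=o(q)$, $\Delta=O(1)$ and $\limsup\max_j\lambda_j<1$. Then*
$$1+\chi^2=\prod_j(1-\lambda_j^2)^{-1/2}+o(1).$$

Part (ii) shows that the product in (4) has the right form. Part (i) and the lower bound of Liang and Han (2025) together determine the worst case for every family $\mathcal P$ of stratum distributions. With suprema taken over all stratified samples from $\mathcal P$,
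$$\tfrac12\sup\sum_j\log\frac1{1-\lambda_j^2}\ \le\ \sup\log(1+\chi^2)\ \le\ C\sup\sum_j\log\frac1{1-\lambda_j^2}.$$

The theorem rests on the following inequality. Let $J$ be the $q\times q$ matrix with all entries $1/q$.

**Lemma 1.** *Let $B$ be a complex $q\times q$ matrix with zero row and column sums and singular values $s_j<1$. Then*
$$|\operatorname{per}(J+B)|\le\frac{q!}{q^q}\prod_j(1-s_j^2)^{-C}.$$

When $J+B$ is doubly stochastic, its permanent is at least $q!/q^q$ by the van der Waerden inequality (Egorychev, 1981; Falikman, 1981). Lemma 1 is a reverse inequality whose extra factor depends only on the singular values.

**Example 1.** Divide $[0,1]$ into equal intervals $I_1,\dots,I_q$. Take one observation from each of $q$ strata, where stratum $i$ has density $1-\theta+\theta q1_{I_i}$ and $0\le\theta\le1/2$. Then $f=1$, and $A$ has the single nonzero eigenvalue $\theta^2$, with multiplicity $q-1$. The right side of (2) stays bounded only when $\theta=O(q^{-1/2})$. By Theorem 1, $\chi^2$ stays bounded exactly when $\theta=O(q^{-1/4})$.

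### 3.2. Bounds for stratified two-stage sampling

With clustering, rare values of the $F_i$ can make $\chi^2$ very large, so we turn to total variation. The upper bound needs nothing beyond the model of Section 2. The lower bound uses the following condition.

- (B) $\max_i\|\xi_i\|\le1$ almost surely, and $\sum_im_i(m_i-1)g_i(x,y)\le q^2f(x)f(y)$ almost everywhere.

Every stratified sample satisfies (B). For equal psu sizes, its second part holds whenever $g_i(x,y)\le nf(x)f(y)$ for all $i$.

**Theorem 2.** (i) *For every sample following the model of Section 2,*
$$d_{\rm TV}\le C\{\|A\|_2+\|\Gamma\|_2+\tau(1)\}.\tag{5}$$
*In particular,*
$$d_{\rm TV}\le C(\operatorname{tr}A+\operatorname{tr}\Gamma).\tag{6}$$

(ii) *If (B) holds, then*
$$d_{\rm TV}\ge\frac{\Delta^2}{\Delta^2+C(1+\|\Gamma\|)^2}.$$

Suppose that (B) holds and that either $A=0$ or $\Gamma=0$. Theorem 2 then gives
$$C^{-1}\min(1,\Delta^2)\le d_{\rm TV}\le C\Delta .\tag{7}$$
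Thus $d_{\rm TV}\to0$ if and only if $\Delta\to0$. For stratified samples this equivalence requires no assumptions.

Neither power in (7) can be improved. Take a stratified sample with $q=2$ and $\varphi_1=-\varphi_2=\varphi$. Then $dP/dP_0=1-\varphi(y_1)\varphi(y_2)$, so $\Delta=\int\varphi^2f$ and $d_{\rm TV}=\frac12(\int|\varphi|f)^2$. The distance equals $\Delta/2$ if $|\varphi|$ is constant, and $\Delta^2/2$ if $|\varphi|$ is an indicator.

### 3.3. Contiguity

Consider a sequence of samples indexed by $t$, with $q\to\infty$. Everything in Section 2, including the sample space, may depend on $t$. The law $P$ is *contiguous* to $P_0$ if $P_0(E_t)\to0$ implies $P(E_t)\to0$. We use the following conditions.

- (A1) $\tau(\varepsilon)\to0$ for every $\varepsilon>0$.
- (A2) $\limsup\rho<1$.
- (A3) $\|A\|_2=O(1)$.

Condition (A1) says that no psu dominates. It takes the place of a bound on psu sizes. Condition (A2) keeps within-psu correlations away from one. Condition (A3) holds if the number of distinct $f_i$ is bounded, or if the ratios $f_i/f$ are uniformly bounded.

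**Theorem 3.** (i) *If (A1)–(A3) hold and $\Delta=O(1)$, then $P$ is contiguous to $P_0$.*

(ii) *If (B) holds and $\Delta\to\infty$, then $d_{\rm TV}\to1$.*

*Consequently, under (A1)–(A3) and (B), $P$ is contiguous to $P_0$ if and only if $\sum_j(d_j-1)^2$ is bounded.*

For stratified samples, (A2) and (A3) can be absorbed into the criterion.

**Theorem 4.** *For a sequence of stratified samples with $\max_i\|\varphi_i\|^2=o(q)$, the following are equivalent:*

(a) *$P$ is contiguous to $P_0$;*

(b) *$\limsup\chi^2<\infty$;*

(c) *$\limsup\sum_j(d_j-1)^2/d_j<\infty$.*

**Example 2.** Take $n\ge2$ psu's of common size $m\ge2$. Divide $[0,1]$ into $r\ge2$ equal cells. Let $w_l$ equal $1$ and $-1$ on the two halves of cell $l$, and zero elsewhere. Put $F_i=1+\theta\sum_ls_{il}w_l$, where $0\le\theta\le1$ and the $s_{il}$ are independent fair signs. Then
$$A=0,\qquad\rho=\theta^2/r,\qquad g_i\le2,\qquad\|\xi_i\|^2=m\theta^2/n,\qquad\Delta=(m-1)\theta^2/\sqrt r.$$
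If $m\theta^2=o(n)$, all the conditions hold for large $t$. The pooled sample is then contiguous to an iid sample exactly when $m\theta^2=O(\sqrt r)$, and $d_{\rm TV}\to0$ exactly when $m\theta^2=o(\sqrt r)$. With $\theta=1$, each psu misses half of the sample space. Even so, psu's of growing size can leave no detectable trace in the pooled data.

## 4. Applications to density estimation

Buskirk and Lohr (2005) explained their variance result by the scarcity of pairs from one psu in a bandwidth window. The following corollary gives a finite-sample version for the whole distribution of the data in the window. Let $\tilde m=\sum_im_i^2/q$.

**Corollary 1.** *Let $I$ be a set on which $g_i(x,x)\le\kappa f^2(x)$ for all $i$, where $\kappa\ge1$. For any statistic that depends only on the unordered observations falling in $I$, the total variation distance between its laws under $P$ and $P_0$ is at most*
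$$C\kappa\,\tilde m\int_If .$$

Suppose that the condition holds with fixed $\kappa$ in a neighborhood of $x$ on which $f$ is bounded, and that $K$ has compact support. Then the law of $\hat f(x;b)$ is within $O(\tilde mb)$ of its iid law. The same is true of local likelihood estimators and of studentized statistics computed from the window. Their iid limit laws and coverage probabilities therefore remain valid whenever $\tilde mb\to0$, with no bound on individual psu sizes.

For global procedures we use contiguity.

**Corollary 2.** *Assume the conditions of Theorem 3(i). If symmetric statistics $T_t$ are $O_p(r_t)$, or $o_p(r_t)$, under iid sampling from $f$, then they are so for the survey sample.*

For example, let $f$ be a fixed bounded density on the line and $K$ the Epanechnikov kernel. For iid data, Stone (1984) showed that the integrated squared error of (1) at the least squares cross-validation bandwidth, divided by its minimum over all bandwidths, tends to one. By Corollary 2, this holds in probability for the survey sample, although the cross-validation ignores the design.

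The bounds are explicit in the normal one-way random effects model with one stratum and intraclass correlation $\rho_0<1$. Mehler's expansion gives $d_j=1+(\tilde m-1)\rho_0^j$. Hence (6) yields
$$d_{\rm TV}\le C(d_1-1)/(1-\rho_0)$$
for all numbers and sizes of psu's. Here $d_1$ is the familiar design effect of the sample mean (Kish, 1965).

These statements are model-based, given the selected units. Suppose that a noninformative design fixes $q$ and $f$. Averaging (5) or (6) over samples then gives a bound under the combined distribution. If the psu's fall into a fixed number of groups, each with a common sampling weight, the results apply to each group separately. The reference law is then a product of iid samples, the upper bounds add, and contiguity is preserved. This covers weighted estimators for such designs.

## 5. Discussion

Design effects were introduced to correct the variances of linear statistics and the null distributions of chi-squared tests. For arbitrary stratified samples they also decide whether the iid approximation is asymptotically exact for every symmetric statistic. Under the conditions of Theorem 3 they decide contiguity for two-stage samples with psu's of any size.

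Contiguity transfers consistency and rates in probability. It does not by itself transfer limit laws, as (3) shows. For those one needs a small total variation distance, as in Corollary 1.

We have not optimized the constants. The bound (5) makes no use of cancellation between stratification and clustering, and Theorem 3 leaves open the case in which $\|A\|_2$ and $\|\Gamma\|_2$ diverge while $\Delta$ stays bounded. Dependence within psu's that is not of the conditionally iid form is also outside our results.

## Appendix. Proofs

For a $q\times q$ matrix $N$, put $p(N)=(q^q/q!)\operatorname{per}(J+N)$. Let $\mathbf 1$ be the vector of ones. Let $Z$ be a vector of independent complex normal variables with density $\pi^{-1}e^{-|z|^2}$. We use three standard facts.

First, if $z=XZ$ and $z'=YZ$, Wick's formula gives $E\prod_uz_u\overline{z'_u}=\operatorname{per}(XY^*)$. Hence (Marcus and Newman, 1962)
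$$|\operatorname{per}(XY^*)|^2\le\operatorname{per}(XX^*)\operatorname{per}(YY^*).\tag{8}$$
By Jensen's inequality, the permanent is also increasing in the positive semidefinite order on positive semidefinite matrices.

Second, $p(sN)=\sum_{k=0}^qs^kp_k(N)$, where $p_k(N)$ is $q^k(q-k)!/q!$ times the sum of the $k\times k$ subpermanents of $N$. Thus $p_0=1$ and $p_1(N)=\mathbf 1^TN\mathbf 1$. If $B\ge0$, then
$$p_k(B)=\frac{q^k(q-k)!}{q!}\,E|e_k(B^{1/2}Z)|^2\ge0,\tag{9}$$
where $e_k$ is the $k$th elementary symmetric polynomial.

Third, we use the dual form of Talagrand's inequality (Talagrand, 1996; Bobkov and Götze, 1999). For measurable $\Phi$ and integrable $\Psi$,
$$\Phi(z+u)\le\Psi(z)+\|u\|^2\ \text{ for all }z,u\quad\Longrightarrow\quad Ee^{\Phi(Z)}\le e^{E\Psi(Z)}.\tag{10}$$

**Proof of Lemma 1.** Let $\psi(z)=|z|^2-1-\log|z|^2$. Since $\log r\le r-1$, we have $\psi(z)\ge(|z|-1)^2$.

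*Step 1: a scalar inequality.* We show that there is a universal $C_1\ge1$ with the following property. For each $a\in\mathbb C$ there are a polynomial $\pi_a$ with $\pi_a(0)=0$ and a number $\kappa_a$ with $|\kappa_a|\le4$ such that, for all $x,y\in\mathbb C$,
$$|x+y|^2-\psi(a+x+y)\le-\tfrac14(|a|-1)^2+\operatorname{Re}\pi_a(x)+2\operatorname{Re}(\kappa_axy)+C_1(|y|^2+|x|^4).\tag{11}$$

The function $\ell(z)=\log|1+z|^2-2\operatorname{Re}z$ satisfies
$$\ell(x+y)\le\operatorname{Re}\big(-x^2+\tfrac23x^3-2xy\big)+C(|y|^2+|x|^4).\tag{12}$$
For $|x|,|y|\le1/4$ this follows from the Taylor series and $|x|^2|y|\le|y|^2+|x|^4$. Otherwise $s=|y|^2+|x|^4\ge1/256$. In that case (12) follows because $\ell(z)\le|z|^2$ and each of $|x|^2,|x|^3,|xy|,|y|^2$ is at most $1+s\le257s$.

Put $z=x+y$. If $|a|\ge1/2$, use the identity
$$|z|^2-\psi(a+z)=-\psi(a)+2\operatorname{Re}\{(a^{-1}-\bar a)z\}+\ell(z/a).$$
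Here $|a^{-1}-\bar a|\le3\,\big||a|-1\big|$, so
$$2\operatorname{Re}\{(a^{-1}-\bar a)y\}\le\tfrac12(|a|-1)^2+18|y|^2.$$
Applying (12) to $x/a$ and $y/a$ gives (11) with $\kappa_a=-a^{-2}$.

If $|a|<1/2$, use $\psi(a+z)\ge\frac12(|a|-1)^2-|z|^2$. The left side of (11) is then at most $4|x|^2+4|y|^2-\frac12(|a|-1)^2$. Since
$$4|x|^2\le\tfrac1{16}+64|x|^4\le\tfrac14(|a|-1)^2+64|x|^4,$$
(11) holds with $\pi_a=0$ and $\kappa_a=0$.

*Step 2: small eigenvalues.* Let $\delta=1/(2C_1)$, let $0\le B_0\le\delta I$, and put $x=B_0^{1/2}Z$. We claim that for every $a\in\mathbb C^q$,
$$E\exp\Big\{\|x\|^2-\sum_u\psi(a_u+x_u)\Big\}\le\exp\Big\{C\|B_0\|_2^2-\tfrac14(\|a\|-\sqrt q)^2\Big\}.\tag{13}$$

Shifting $Z$ by a vector $U$ shifts $x$ by $y=B_0^{1/2}U$, and $C_1\|y\|^2\le\frac12\|U\|^2$. With $\tilde x_u=\kappa_{a_u}x_u$, we also have
$$2\operatorname{Re}(\tilde x^Ty)\le2\|\tilde x^TB_0^{1/2}\|^2+\tfrac12\|U\|^2.$$
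Summing (11) over $u$ therefore verifies the hypothesis of (10), with
$$\Psi=-\tfrac14\sum_u(|a_u|-1)^2+\sum_u\operatorname{Re}\pi_{a_u}(x_u)+C_1\sum_u|x_u|^4+2\|\tilde x^TB_0^{1/2}\|^2 .$$
The second sum has mean zero by circular symmetry. Next, $E|x_u|^4=2(B_0)_{uu}^2$ and
$$E\|\tilde x^TB_0^{1/2}\|^2=\sum_{u,w}\kappa_{a_u}\bar\kappa_{a_w}(B_0)_{uw}^2\le16\|B_0\|_2^2 .$$
Finally, $\sum_u(|a_u|-1)^2\ge(\|a\|-\sqrt q)^2$ by the triangle inequality. This proves (13).

*Step 3: positive semidefinite $B$.* Write $B=B_0+B_1$, where $B_0$ carries the eigenvalues at most $\delta$ and $B_1$ the others. Let $\zeta,w,x$ be independent centered complex normal variables with covariances $1,B_1,B_0$. Put $a=\zeta\mathbf 1/\sqrt q+w$ and $z=a+x$.

The vector $z$ has covariance $J+B$. Its three components lie in orthogonal subspaces, so $\|a\|^2=|\zeta|^2+\|w\|^2$ and $\|z\|^2=\|a\|^2+\|x\|^2$. Moreover,
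$$\prod_u|z_u|^2=\exp\Big\{\|z\|^2-q-\sum_u\psi(z_u)\Big\}.$$
The factor $e^{|\zeta|^2}$ cancels the exponential in the density of $\zeta$. Wick's formula and (13) give
$$p(B)\le\frac{q^qe^{-q}}{q!}\,e^{C\|B_0\|_2^2}\,E\Big[e^{\|w\|^2}\int_{\mathbb C}e^{-(\|a\|-\sqrt q)^2/4}\,\frac{d\zeta}{\pi}\Big].$$
Substituting $r^2=|\zeta|^2+\|w\|^2$ bounds the integral by
$$\int_0^\infty2re^{-(r-\sqrt q)^2/4}dr\le C\sqrt q.$$
Also $q!\ge\sqrt q\,q^qe^{-q}$ and $Ee^{\|w\|^2}=\det(I-B_1)^{-1}$. For $\lambda>\delta$ we have $-\log(1-\lambda)\le-(1+\delta^{-1})\log(1-\lambda^2)$. Hence
$$p(B)\le C\det(I-B^2)^{-C}.$$

It remains to remove the leading constant. Note that $\det(I-B^2)^{-1}\ge\exp\|B\|_2^2$. If $\|B\|_2>1/2$, the constant can therefore be absorbed in the exponent. If $0<\|B\|_2\le1/2$, put $s=1/(2\|B\|_2)\ge1$. By (9) and $p_1(B)=0$,
$$p(B)-1\le s^{-2}p(sB)\le C\|B\|_2^2.$$
This proves the lemma for $B\ge0$.

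*Step 4: general $B$.* The singular value decomposition gives $J+B=XY^*$ with $XX^*=J+(BB^*)^{1/2}$ and $YY^*=J+(B^*B)^{1/2}$. Apply (8) and Step 3. $\square$

For a unit $u$ in psu $i$, write $\varphi_u=\varphi_i$. Given $F=(F_1,\dots,F_n)$, the pooled sample has density
$$L_F(y)=\frac1{q!}\sum_\pi\prod_u\{1+\varphi_u(y_{\pi(u)})\}$$
relative to $P_0$, where the sum is over permutations. For two such families $F$ and $F'$,
$$\int L_FL_{F'}\,dP_0=p(N),\qquad N_{uw}=\langle\varphi_u,\varphi'_w\rangle/q.\tag{14}$$

**Proof of Theorem 1.** By (14), $1+\chi^2=p(B)$ with $B_{uw}=\langle\varphi_u,\varphi_w\rangle/q$. This matrix is real and positive semidefinite, satisfies $B\mathbf 1=0$, and has the same nonzero eigenvalues as $A$. Lemma 1 gives the upper bound.

Let $w=B^{1/2}Z$ and $S_r=\sum_uw_u^r$. Then $S_1=0$, $e_2(w)=-S_2/2$ and $E|S_r|^2=r!\sum_{u,u'}B_{uu'}^r$. By (9), $\chi^2\ge p_2(B)\ge\Delta^2/2$.

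For (ii), note that for $r\ge3$,
$$E|S_r|^2\le r!\,(\max_uB_{uu})^{r-2}\Delta^2\to0.$$
Every moment of a normal polynomial of fixed degree is controlled by its second moment. Newton's identities thus show that, for fixed $k$, $e_k(w)$ differs by $o(1)$ in $L^2$ from the degree $k$ part of $\exp(-S_2/2)$.

Now $S_2$ is distributed as $\sum_j\lambda_jZ_j^2$. The squared $L^2$ norm of that degree $k$ part is therefore the coefficient $c_k$ of $s^k$ in $\prod_j(1-s^2\lambda_j^2)^{-1/2}$. By (9), $p_k(B)-c_k\to0$.

Choose $s>1$ with $s\limsup\max_j\lambda_j<1$. Lemma 1 gives $p_k(B)\le s^{-k}p(sB)=O(s^{-k})$ uniformly in $k$, and likewise $c_k=O(s^{-k})$. Summing over $k$ proves (ii). $\square$

With clustering, the matrix in (14) no longer has zero row sums. The next lemma covers this case. Let $\omega(x)=\min(x^2,|x|)$.

**Lemma 2.** *Let $0<\gamma<1$, and let $N$ be a real matrix such that $J+N$ has nonnegative entries and $\|N\|\le1-\gamma$. Put*
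$$\alpha=N\mathbf 1,\quad\beta=N^T\mathbf 1,\quad\sigma=\mathbf 1^TN\mathbf 1,\quad R=\|N\|_2^2+\sum_u\{\omega(\alpha_u)+\omega(\beta_u)\}.$$
*Then, with $C$ depending only on $\gamma$,*
$$p(N)\le1+\sigma+C\{\cosh(C\sigma)-1\}+C\{e^{CR}-1\}.\tag{15}$$

**Proof.** *Step 1.* We first show that every complex $N$ with $\|N\|\le1-\gamma$ satisfies
$$|p(N)|\le\exp\{C(1+|\sigma|+\|N\|_2^2+\|\alpha\|^2+\|\beta\|^2)\}.\tag{16}$$
Let $\alpha_0=(I-J)\alpha$, $\beta_0=(I-J)\beta$ and $B=(I-J)N(I-J)$. For $\kappa>0$,
$$J+N=\Big(1+\frac\sigma q\Big)J+(\kappa\alpha_0)\Big(\frac{\mathbf 1}{\kappa q}\Big)^T+\Big(\frac{\mathbf 1}{\kappa q}\Big)(\kappa\beta_0)^T+B .$$
Factor the first and last terms by their singular value decompositions, and concatenate the four factorizations. This gives $J+N=XY^*$ with
$$XX^*\le\Big(1+\frac{|\sigma|+\kappa^{-2}}q\Big)(J+B_X),\qquad B_X=\kappa^2\alpha_0\alpha_0^*+(BB^*)^{1/2}.$$
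The same bound holds for $YY^*$, with $\bar\beta_0$ and $B^*B$ in place of $\alpha_0$ and $BB^*$.

Take $\kappa^2=\gamma/\{2(1+\|\alpha\|^2+\|\beta\|^2)\}$. Then $B_X\mathbf 1=0$, $\|B_X\|\le1-\gamma/2$ and $\|B_X\|_2\le1+\|N\|_2$. Now (16) follows from (8), monotonicity of the permanent and Lemma 1.

*Step 2.* Under the hypotheses of the lemma we show that
$$p(N)\le\exp\{C(1+|\sigma|+R)\}.\tag{17}$$
Nonnegativity gives $\alpha_u,\beta_u\ge-1$. Call row $u$ large if $\alpha_u>1$, and column $u$ large if $\beta_u>1$. The total number $k$ of large rows and columns is at most $R$.

If $k>\gamma^2q/4$, bound the permanent by the product of the row sums. This gives $p(N)\le e^{q+\sigma}$, which implies (17).

Otherwise, define $J+N'=D_1(J+N)D_2$. Here the diagonal matrix $D_1$ divides each large row by $1+\alpha_u$, and $D_2$ divides each large column by $1+\beta_u$. Then $p(N)\le e^Rp(N')$.

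The matrix $D_1JD_2-J$ has at most $kq$ nonzero entries, each of modulus at most $1/q$. Hence $\|N'\|\le1-\gamma/2$ and $\|N'\|_2\le\|N\|_2+1$. Next,
$$N'\mathbf 1=\{D_1(\mathbf 1+\alpha)-\mathbf 1\}-D_1(J+N)(\mathbf 1-D_2\mathbf 1)$$
has norm at most $\sqrt R+2\sqrt k\le3\sqrt R$, and the same bound holds for the column sums. The sum of all entries changes by at most the total of the large rows and columns, which is at most $2R$. Applying (16) to $N'$ proves (17).

*Step 3.* Let $s^2=\sigma^2+R$. If $s>1/4$, the sum of the two terms in braces in (15) is bounded away from zero, and (15) follows from (17) after enlarging $C$.

If $0<s\le1/4$, then $R=\|N\|_2^2+\|\alpha\|^2+\|\beta\|^2$. By (16), $|p(zN)|\le C$ for complex $|z|\le1/(2s)$. Cauchy's estimates give $|p_k(N)|\le C(2s)^k$. Hence $p(N)\le1+\sigma+Cs^2$, which implies (15). The case $s=0$ is trivial. $\square$

We next use the truncated second moment method; see Ingster and Suslina (2003). Fix $\varepsilon\in(0,1]$, and trim the model by replacing $F_i$ with $f_i$ whenever $\|\xi_i\|>\varepsilon$. This changes the law of the sample by at most $\tau(\varepsilon)$ in total variation.

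In Lemma 3 and the proofs of Theorems 2(i) and 3(i), the symbols $F,\varphi_i,\xi_i,\hat A$ refer to the trimmed model. The symbols $P,f,\bar\varphi_i,A,\Gamma,\rho,\tau$ keep their original meanings. Thus $\|\xi_i\|\le\varepsilon$ and $\varphi_i=\bar\varphi_i+\sqrt q\,\xi_i/m_i$.

Since $\xi_i=0$ when $m_i=1$, we have, with or without trimming,
$$\sum_iE\,\xi_i\otimes\xi_i\le2\Gamma,\qquad\sum_im_i^{-1}E\,\xi_i\otimes\xi_i\le\Gamma.\tag{18}$$
The untrimmed $\xi_i$ are centered. The Cauchy–Schwarz inequality applied to the discarded parts therefore gives, for $\|e\|=1$,
$$\sum_i|E\langle\xi_i,e\rangle|\le\{2\|\Gamma\|\tau(\varepsilon)\}^{1/2}.\tag{19}$$

**Lemma 3.** *Suppose that $\eta=\|A\|_2+\|\Gamma\|_2+\tau(\varepsilon)\le\eta_0$. Let $0<\gamma<1$ and $T\ge1$. For every event $E$,*
$$P(E)-P_0(E)\le\tau(\varepsilon)+\vartheta+(C_T\eta^2+C\eta\vartheta)^{1/2}P_0(E)^{1/2},$$
*where $\vartheta=\Pr(\|\hat A\|>1-\gamma)+C\eta^2/T$. Here $C$ depends only on $\gamma$ and $\eta_0$, and $C_T$ depends also on $T$.*

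**Proof.** Put $v=\sum_i\xi_i=q^{-1/2}\sum_u\varphi_u$ and $v_0=Ev$. By (18) and (19),
$$\|v_0\|\le\eta,\qquad E\,v\otimes v\le V:=v_0\otimes v_0+2\Gamma,\qquad\|V\|_2\le C\eta.$$
Let $c$ be eight times the constant in (15). For nonrandom $e\in H$, define
$$M(e)=\sum_iE[\cosh(c\langle\xi_i,e\rangle)-1].$$
Independence and the inequalities $e^y-1-y\le2(\cosh y-1)$ and $\cosh y\le e^{y^2/2}$ give
$$E\cosh(c\langle v,e\rangle)\le\exp\{\tfrac12c^2\langle v_0,e\rangle^2+2M(e)\}.\tag{20}$$
Define the nonnegative random variable
$$W=\operatorname{tr}\{(A+\Gamma)\hat A\}+\langle v,Av\rangle+\langle v_0,v\rangle^2+M(v).$$

We first show that $EW\le C\eta^2$. Since
$$\hat A\le2A+2\sum_im_i^{-1}\xi_i\otimes\xi_i,\tag{21}$$
each of the first three terms has mean at most $C\eta^2$. If $\|e\|\le1$, then $|\langle\xi_i,e\rangle|\le1$ and so $M(e)\le C\langle e,\Gamma e\rangle$. For such $e$, the right side of (20) is at most $1+C\langle e,Ve\rangle$. Taking $e$ to be an independent copy of $\xi_i$ and summing over $i$ gives
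$$EM(v)\le C\operatorname{tr}(\Gamma V)\le C\eta^2.$$
Thus $G=\{W\le T,\ \|\hat A\|\le1-\gamma\}$ satisfies $\Pr(G^c)\le\vartheta$.

Let primes refer to an independent copy of $F$. By (14),
$$\int\{E[(L_F-1)1_G]\}^2dP_0=E[(p(N)-1)1_G1_{G'}].\tag{22}$$
The entries of $J+N$ are nonnegative, and on $G\cap G'$ we have $\|N\|\le(\|\hat A\|\|\hat A'\|)^{1/2}\le1-\gamma$. So Lemma 2 applies there. For a unit $u$ in psu $i$,
$$\sigma=\langle v,v'\rangle,\qquad\|N\|_2^2=\operatorname{tr}(\hat A\hat A'),\qquad\alpha_u=q^{-1/2}\langle\bar\varphi_i,v'\rangle+m_i^{-1}\langle\xi_i,v'\rangle.$$
Use (21), together with $\omega(x+y)\le4\omega(x)+4\omega(y)$ and $m\,\omega(x/m)\le\omega(x)$. This gives $R\le4(R_1+R_2)$, where
$$R_1=\operatorname{tr}(A\hat A')+\langle v',Av'\rangle+\sum_i\{\langle\xi_i,\hat A'\xi_i\rangle+\omega(\langle\xi_i,v'\rangle)\}$$
and $R_2$ is obtained by exchanging the two copies. Hence, on $G\cap G'$,
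$$p(N)-1\le\sigma+C\{(\cosh(c\sigma)-1)+(e^{cR_1}-1)+(e^{cR_2}-1)\}.\tag{23}$$

Given $F'$, the summands in $R_1$ are independent, and $\langle\xi_i,\hat A'\xi_i\rangle\le1$ on $G'$. For $0\le s\le1$ and real $x$,
$$e^{cs+c\omega(x)}\le1+C\{s+\cosh(cx)-1\}.$$
It follows that $E[e^{cR_1}\mid F']\le e^{CW'}$ on $G'$. By (20), also $E[\cosh(c\sigma)\mid F']\le e^{CW'}$.

The three terms in braces in (23) are nonnegative. We may therefore drop $1_G$ from the first two and $1_{G'}$ from the third. Each then has expectation at most
$$E[(e^{CW}-1)1\{W\le T\}]\le C_T\eta^2.$$
The remaining term satisfies
$$E[\sigma1_G1_{G'}]=\|E(v1_G)\|^2\le2\|v_0\|^2+2\|V\|\Pr(G^c)\le2\eta^2+C\eta\vartheta .$$
So (22) is at most $C_T\eta^2+C\eta\vartheta$. The lemma follows from the Cauchy–Schwarz inequality, after adding $\Pr(G^c)$ and the trimming error. $\square$

**Proof of Theorem 2.** (i) Take $\varepsilon=1$. We may assume $\eta\le1/100$, since otherwise (5) is trivial.

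Let $\mathbf G$ be the Gram matrix of the vectors $z_i=m_i^{-1/2}\xi_i$. The triangle inequality gives $\|\hat A\|^{1/2}\le\|A\|^{1/2}+\|\mathbf G\|^{1/2}$. The diagonal entries of $\mathbf G$ are at most $1/2$. By (18), the sum of squares of its other entries has mean at most $\|\Gamma\|_2^2\le\eta^2$.

With probability at least $1-100\eta^2$ we therefore have $\|\mathbf G\|\le0.6$, and then $\|\hat A\|\le0.8$. Lemma 3 with $\gamma=1/5$ and $T=1$ has $\vartheta\le C\eta^2$ and gives (5). Inequality (6) follows because $\tau(1)\le2\operatorname{tr}\Gamma$ by Markov's inequality and (18).

(ii) Here there is no trimming, so the $\xi_i$ are centered. Let $k(x,y)$ be the kernel of $\Lambda=\Gamma-A$, and put
$$U=q^{-1}\sum_{u\ne w}k(Y_u,Y_w).$$
Under $P_0$, $U$ has mean zero and variance at most $2\Delta^2$. Under the survey model, with $v=\sum_i\xi_i$,
$$\begin{aligned}E[U\mid F]&=\langle v,\Lambda v\rangle-\operatorname{tr}(\Lambda\hat A)\\&=\sum_{i\ne j}\langle\xi_i,\Lambda\xi_j\rangle+\sum_i\big\langle(1-m_i^{-1})\xi_i-2q^{-1/2}\bar\varphi_i,\ \Lambda\xi_i\big\rangle-\operatorname{tr}(\Lambda A).\end{aligned}$$
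Thus $EU=\operatorname{tr}\{\Lambda(\Gamma-A)\}=\Delta^2$. Since $f_i\le qf$, we have $\|\bar\varphi_i\|^2\le q$. By (B) and (18), the two sums have variances at most $8\|\Gamma\|^2\Delta^2$ and $18\|\Gamma\|\Delta^2$.

Given $F$, the observations are independent, and we apply the Hoeffding decomposition to $U$. By (B), the densities of the pairs $(Y_u,Y_w)$, $u\neq w$, sum to at most $2q^2f(x)f(y)$. So the second-order part has mean square at most $4\Delta^2$.

The first-order part is the conditionally centered version of
$$2q^{-1/2}\sum_i\sum_{u\text{ in psu }i}\big\langle k(Y_u,\cdot),\ (v-\xi_i)+\zeta_i\big\rangle,\qquad\zeta_i=(1-m_i^{-1})\xi_i-q^{-1/2}\bar\varphi_i .$$
Here $\|\zeta_i\|\le2$. The vector $v-\xi_i$ is centered, is independent of $Y_u$, and has covariance at most $2\Gamma$. The mean square of this part is therefore at most
$$8(2\|\Gamma\|+4)\,q^{-1}\sum_uE\|k(Y_u,\cdot)\|^2=8(2\|\Gamma\|+4)\Delta^2.$$
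Altogether, $\operatorname{Var}_PU\le C(1+\|\Gamma\|)^2\Delta^2$.

Let $\bar P=(P+P_0)/2$. Then $\int\{d(P-P_0)/d\bar P\}^2d\bar P\le4d_{\rm TV}$, and the Cauchy–Schwarz inequality gives
$$\Delta^4\le4d_{\rm TV}\operatorname{Var}_{\bar P}U=d_{\rm TV}\,(2\operatorname{Var}_PU+2\operatorname{Var}_{P_0}U+\Delta^4).$$
This proves (ii). $\square$

**Proof of Theorem 3.** (i) By (A1), choose $\varepsilon=\varepsilon_t\to0$ with $\tau(\varepsilon)\to0$. Since $\|\Gamma\|_2\le\Delta+\|A\|_2$, the quantity $\eta$ is bounded by some $\eta_0$. We show below that
$$\|\hat A\|\le\rho+o_p(1).\tag{24}$$
Given (24) and (A2), Lemma 3 with a small fixed $\gamma$ shows that $P_0(E_t)\to0$ implies $\limsup P(E_t)\le C\eta_0^2/T$. Letting $T\to\infty$ proves contiguity.

To prove (24), fix $\delta>0$. Let $\Pi$ project onto the eigenvectors of $A+\Gamma$ with eigenvalues above $\delta$, and put $\Pi'=I-\Pi$. The rank of $\Pi$ is at most $\eta_0^2/\delta^2$. Since $\hat A\ge0$,
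$$\|\hat A\|\le\|\Pi\hat A\Pi\|+\|\Pi'\hat A\Pi'\|.$$

Let $z_i=m_i^{-1/2}\xi_i$ and $\bar z_i=(m_i/q)^{1/2}\bar\varphi_i$. For a nonrandom unit vector $e$,
$$\langle e,\hat Ae\rangle=\langle e,Ae\rangle+2\sum_i\langle\bar z_i,e\rangle\langle z_i,e\rangle+\sum_i\langle z_i,e\rangle^2 .$$
The means of the first and third terms sum to at most $\rho$, and the third has variance at most $\varepsilon^2\|\Gamma\|$. Since $\sum_i\langle\bar z_i,e\rangle^2\le1$, the second term has variance at most $4\varepsilon^2$, and its mean tends to zero by (19). Applying this on arbitrarily fine finite nets of the unit sphere in the range of $\Pi$ gives $\|\Pi\hat A\Pi\|\le\rho+o_p(1)$.

Now put $x_i=\Pi'z_i$, and let $\mathbf G$ be their Gram matrix. By (21), $\|\Pi'\hat A\Pi'\|\le2\delta+2\|\mathbf G\|$. The operator $S=\sum_iE\,x_i\otimes x_i$ satisfies $\|S\|\le\delta$ and $\|S\|_2\le\eta_0$.

For $I\subset\{1,\dots,n\}$, let $\hat S_I=\sum_{i\in I}x_i\otimes x_i$, and let $\mathbf G_I$ be the $I\times I^c$ block of $\mathbf G$ padded with zeros. For nonrandom $O\ge0$, splitting into mean and variance gives
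$$E\|O^{1/2}\hat S_IO^{1/2}\|_2^2\le\|S^{1/2}OS^{1/2}\|_2^2+\sum_{i\in I}E\langle x_i,Ox_i\rangle^2 .$$
Apply this conditionally with $O=\hat S_{I^c}$, and then to $I^c$ with $O=S$. We obtain
$$\begin{aligned}E\|\mathbf G_I\|^4&\le\operatorname{tr}S^4+\sum_jE\langle x_j,Sx_j\rangle^2+\sum_{i\in I}E\Big(\sum_{j\notin I}\langle x_i,x_j\rangle^2\Big)^2\\&\le\{\delta^2+\varepsilon^2\delta+(\varepsilon^2\delta+\varepsilon^4)\}\,\eta_0^2=(\delta+\varepsilon^2)^2\eta_0^2 .\end{aligned}$$
The off-diagonal part of $\mathbf G$ is four times the average of $\mathbf G_I$ over all $I$. Therefore
$$E\|\mathbf G\|\le\varepsilon^2+4\{(\delta+\varepsilon^2)\eta_0\}^{1/2}.$$
Since $\delta$ is arbitrary, (24) follows.

(ii) Passing to subsequences, we may assume that $\|\Gamma\|$ is bounded or tends to infinity. In the first case Theorem 2(ii) applies.

In the second case, choose unit vectors $e$ with $\langle e,\Gamma e\rangle\to\infty$, and put $S_e=q^{-1/2}\sum_ue(Y_u)$. Then
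$$E\Big(S_e-\sum_i\langle\xi_i,e\rangle\Big)^2\le1.$$
The terms $\langle\xi_i,e\rangle$ are independent, centered and bounded by one, and their total variance diverges. By the central limit theorem, $|S_e|\to\infty$ in $P$-probability. Under $P_0$, $S_e$ has mean zero and variance one. Hence $d_{\rm TV}\to1$.

If $\Delta$ is unbounded, part (ii) applies along a subsequence and rules out contiguity. $\square$

**Proof of Theorem 4.** Since $-\log(1-\lambda_j^2)\le\lambda_j^2/d_j$, Theorem 1 shows that (c) implies (b). The Cauchy–Schwarz inequality shows that (b) implies (a).

If (c) fails, then along a subsequence either $\Delta\to\infty$ or $\lambda=\|A\|\to1$. In the first case Theorem 3(ii) rules out (a).

In the second case, let $e$ be a unit eigenfunction of $A$ for $\lambda$. Since $\sum_i\varphi_i=0$,
$$\lambda e=q^{-1}\sum_i\langle\varphi_i,e\rangle(1+\varphi_i).$$
The weights $(1+\varphi_i)/q$ are nonnegative and sum to one, so $|e|\le\lambda^{-1}\max_i\|\varphi_i\|=o(\sqrt q)$. By Lindeberg's theorem, $S_e$ is asymptotically standard normal under $P_0$. Under $P$ it has mean zero and variance $1-\lambda\to0$. Hence (a) fails. $\square$

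**Proofs of Corollaries 1 and 2.** For Corollary 1 we may assume $\int_If\le1/2$. Replace every observation outside $I$ by one fixed symbol. The resulting data follow the model of Section 2, with
$$\|\varphi_i\|^2=\int_I\frac{(F_i-f)^2}f+\frac{\{\int_I(F_i-f)\}^2}{1-\int_If}\le2\int_I\frac{(F_i-f)^2}f .$$
Thus $E\|\varphi_i\|^2\le2(\kappa+1)\int_If$. Since $\operatorname{tr}A+\operatorname{tr}\Gamma\le q^{-1}\sum_im_i^2E\|\varphi_i\|^2$, the result follows from (6).

For Corollary 2, apply contiguity to the events $\{|T_t|>c_tr_t\}$. Take $c_t\to\infty$ arbitrarily for the $O_p$ statement, and $c_t$ equal to any positive constant for the $o_p$ statement. $\square$
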